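# The Expected Number of Local Maxima in Orthogonal Rotation of Gaussian Loadings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the local maxima of orthogonal rotation criteria when the initial loadings are independent standard normal variables. The criteria covered are the orthomax family, without row normalization, and sums of a smooth even function of the loadings, such as cubimax. As the number of variables grows, the count for $k$ factors converges in distribution. The mean of the limit is $\exp\{ck^2+o(k^2)\}$ as $k\to\infty$, and we give an exact variational formula for $c$. For quartimax and varimax, $.07<c<.15$. Among the criteria covered, the quartic ones have the smallest $c$, and no others attain it. We also show that, with probability tending to one under the same two limits, every orthomax local maximum achieves more than six sevenths of the largest improvement obtainable by rotation.

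Key words: factor analysis, quartimax, varimax, cubimax, component loss, local solutions, Kac–Rice formula, random matrices.

## 1. Introduction

An orthogonal rotation method takes a $p$ by $k$ loading matrix $A$ and a criterion $Q$, and maximizes
$$f(T)=Q(AT)$$
over the set $\mathcal M$ of $k$ by $k$ orthogonal matrices. We consider the orthomax criteria
$$Q(\Lambda)=\frac14\sum_i\sum_r\lambda_{ir}^4-\frac{\gamma}{4p}\sum_r\Big(\sum_i\lambda_{ir}^2\Big)^2, \tag{1}$$
which include quartimax ($\gamma=0$) and varimax ($\gamma=1$), and the component criteria (cf. Jennrich, 2004)
$$Q(\Lambda)=\sum_i\sum_r h(\lambda_{ir}). \tag{2}$$

In testing his singular value algorithm, Jennrich (2001) made two small experiments. He replaced the fourth power in quartimax by $|\lambda|^3$, named the result cubimax, and found that it too recovers perfect simple structure. He also rotated 100 by 10 matrices of independent standard normal loadings. On these his algorithm and the pairwise algorithm stopped at different criterion values in 11 of 100 quartimax trials and 14 of 100 varimax trials.

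The two experiments suggest a question. How many local maxima does a criterion create when the loadings have no structure, and which criterion creates the fewest? We answer this for the exponential growth rate of the expected number, letting first $p$ and then $k$ tend to infinity. The logarithm of the expected number is of order $k^2$, and the quartic criteria have the smallest coefficient.

Local solutions in rotation have been studied mainly by example and simulation (ten Berge, 1995; Nguyen & Waller, 2023). Fukasaku et al. (2025) compute all orthomax stationary points for examples with three factors. Jin (2026) proved that the signed permutations are the only local maximizers of the sum of the fourth powers of the entries of an orthogonal matrix. Thus quartimax has no false maxima in Jennrich's perfect simple structure example. We know of no earlier growth rate for the number of local maxima of a rotation criterion.

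Much more is known for a single unit vector. Following Fyodorov (2004), Auffinger, Ben Arous, and Černý (2013) and Auffinger and Ben Arous (2013) used the Kac–Rice formula to count local maxima of Gaussian functions on a sphere. Ge and Ma (2017) and Maillard, Ben Arous, and Biroli (2020) treated sums over Gaussian data. We follow this approach, and handle determinants by concentration as do Ben Arous, Bourgade, and McKenna (2022).

The new difficulty is that on $\mathcal M$ the Lagrange multiplier is a $k$ by $k$ matrix. Both its eigenvalues and its eigenvectors can affect the count at leading order. We remove the eigenvectors by a log-concavity argument. Ben Arous, Bourgade, and McKenna (2024) use concavity for a related reduction in another model.

Section 2 gives the formula for the growth rate, and Sections 3 and 4 prove it. Section 5 compares criteria, and Section 6 bounds the values of the orthomax local maxima. Supporting calculations are in the Appendix.

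## 2. The Growth Rate

Throughout, the entries of $A$ are independent standard normal variables and $k\ge2$. The weight $\gamma$ in (1) may depend on $k$ but not on $p$. Call $h$ *admissible* if it is even and twice differentiable, is not a polynomial of degree two or less, and for some $C$ satisfies
$$|h''(x)-h''(y)|\le C|x-y|(1+|x|+|y|)^C.$$
The powers $|x|^q$ with $q\ge3$ are admissible. With $z$ standard normal, let
$$\theta=\frac{\operatorname{var}h''(z)}{E\,h'(z)^2-\{E\,h''(z)\}^2}.$$
For an orthomax criterion take $h(x)=x^4/4$, which gives $\theta=3$. We will see that $\theta\ge3$ always.

Let $\nu$ be a probability distribution on $(0,\infty)$ with finite variance $v$. Write $\langle\cdot\rangle$ for the expectation when $x$ and $y$ are drawn independently from $\nu$, and put
$$m=\langle x\rangle,\qquad g=\Big\langle\frac1{x+y}\Big\rangle,\qquad J=\Big\langle\frac1{(x+y)^2}\Big\rangle.$$
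Call $\nu$ *feasible* for $\theta$ if $2\theta J\le1$. Define
$$\Phi_\theta(\nu)=\frac{\theta(m-g)^2}{2(1+\theta)}-\frac12\langle x^2\rangle+\frac12\big\langle\log|x^2-y^2|\big\rangle+\frac34, \tag{3}$$
$$c(\theta)=\sup\{\Phi_\theta(\nu):\nu\text{ is feasible for }\theta\}.$$

Let $N_{p,k}$ be the number of nondegenerate local maxima of $f$ on $\mathcal M$, that is, stationary points with a negative definite Hessian.

**Theorem 1.** Let $Q$ be an orthomax criterion or a component criterion with admissible $h$.

(a) For fixed $k$, as $p\to\infty$, $N_{p,k}$ converges in distribution to a random variable $N_k$, and $\liminf_p EN_{p,k}\ge EN_k$. For orthomax criteria $EN_{p,k}\to EN_k$.

(b) $\displaystyle\lim_{k\to\infty}k^{-2}\log EN_k=c(\theta)$.

Identifying rotations that differ only in the order and signs of their columns divides the count by $2^kk!$. This does not affect (b).

We will often use a second form of (3). Let $\Sigma(\nu)=\langle\log|x-y|\rangle$, and call $\ell=m+\theta g$ the *level* of $\nu$. Expanding the squares gives
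$$\Phi_\theta(\nu)=\Big[\frac34+\frac{\Sigma(\nu)}2-\frac v2\Big]+\frac12\Big[\langle\log(x+y)\rangle+\theta g^2\Big]-\frac{\ell^2}{2(1+\theta)}. \tag{4}$$

## 3. Reduction to a Random Determinant

Write $h(x)=b_0+b_1x^2+b_2\psi(x)$, where $b_2>0$ and
$$E\psi(z)=E\psi''(z)=0,\qquad E\psi'(z)^2=1.$$
Then $E\psi''(z)^2=\theta$. The expansion of $\psi$ in orthonormal Hermite polynomials has coefficients $\psi_j$ only in even degrees $j\ge4$. Hence
$$\theta=\frac{\sum j(j-1)\psi_j^2}{\sum j\psi_j^2}\ge3, \tag{5}$$
with equality exactly when $h$ is a polynomial of degree four.

Rotation does not change the sum of the squared loadings. For a component criterion, therefore,
$$f(T)=\text{const}+b_2\sqrt p\,F_p(T),\qquad F_p(T)=p^{-1/2}\sum_i\sum_r\psi\big((AT)_{ir}\big), \tag{6}$$
where the constant does not depend on $T$. For orthomax, (6) holds with $b_2=\sqrt6$ up to a negligible term. Section 8.1 shows that $F_p$ converges in distribution, together with two derivatives, to a Gaussian function $F$ on $\mathcal M$. It also proves Theorem 1(a), with $N_k$ the number of local maxima of $F$.

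Let $n=k(k-1)/2$. Near the identity write $T=e^K$ with $K$ skew-symmetric, and use the $n$ entries of $K$ above the diagonal as coordinates. For symmetric $M$, let $L(M)$ be the $n$ by $n$ matrix of the quadratic form $\operatorname{tr}(K'MK)$. If $M$ has eigenvalues $x_r$, then $L(M)$ has eigenvalues $x_r+x_s$ for $r<s$. We write $\|\cdot\|$ for the Frobenius norm.

We need three independent centered Gaussian matrices.

- $X$ is $k$ by $k$ and symmetric, with density proportional to $\exp(-k\|X\|^2/2)$.
- $Y$ is $k$ by $k$ and diagonal, with independent entries of variance $\theta/k$.
- $B$ is $n$ by $n$ and symmetric, is indexed by pairs of factors, and has independent entries on and above the diagonal. An off-diagonal entry has variance $\theta/k$ if its two pairs share a factor, and is zero otherwise. The diagonal entries have a common variance of at most $8\theta/k$, determined in Section 8.2.

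Let $\det_+H$ equal $\det H$ when $H$ is positive definite and zero otherwise. Put
$$w(M)=E\,{\det}_+\big(L(M)-B\big),$$
the expectation being over $B$. Section 8.2 shows that
$$EN_k=C_k\,Ew(X+Y),\qquad k^{-2}\log C_k\to\frac38-\frac14\log2. \tag{7}$$

For a closed half-line $\mathcal L$, or for $\mathcal L=\mathbb R$, let $w_{\mathcal L}(M)$ equal $w(M)$ when $\operatorname{tr}M/k\in\mathcal L$ and zero otherwise. In the quartic case, Section 8.2 also shows that $C_kEw_{\mathcal L}(X+Y)$ is the expected number of local maxima with $4F(T)/k^{3/2}\in\mathcal L$.

## 4. Evaluating the Expected Determinant

The function $w$ is not determined by the eigenvalues of $M$, so we need a condition on the eigenvectors. For complex $\omega$ let $\Gamma(\omega)=(L(M)-\omega I)^{-1}$, and define
$$D(M)=\int_{\operatorname{Im}\omega>1}\frac1n\sum_{i=1}^n\Big|\Gamma_{ii}(\omega)-\frac1n\operatorname{tr}\Gamma(\omega)\Big|^2e^{-|\omega|^2}\,d\omega,$$
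where the integral is with respect to area. Call a sequence $M_k$ *balanced with limit* $\mu$ if $\|M_k\|^2=O(k)$, $D(M_k)\to0$, and the empirical eigenvalue distribution of $M_k$ converges weakly to $\mu$. The index $k$ may run through a subsequence.

Let $\rho_\mu$ be the free convolution of the ordinary convolution $\mu*\mu$ with the semicircle law of variance $2\theta$ (see Biane, 1997). Its transform $\sigma(\zeta)=\int(x-\zeta)^{-1}d\rho_\mu(x)$ is characterized, for $\operatorname{Im}\zeta>0$, by
$$\sigma(\zeta)=\int\frac{d(\mu*\mu)(x)}{x-\omega},\qquad \omega=\zeta+2\theta\sigma(\zeta). \tag{8}$$
We set $\int\log x\,d\rho_\mu=-\infty$ if $\rho_\mu$ gives mass to the negative numbers. The next three lemmas are proved in Sections 8.3–8.5.

**Lemma 1.** If $M_k$ is balanced with limit $\mu$, the eigenvalue distribution of $L(M_k)-B$ converges in probability to $\rho_\mu$, and
$$\limsup n^{-1}\log w(M_k)\le\int\log x\,d\rho_\mu.$$

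**Lemma 2.** Suppose $\mu$ has finite variance and $\rho_\mu$ is supported on $[0,\infty)$. Then there is exactly one feasible $\nu$ whose translate by $\theta g(\nu)$ is $\mu$, and for this $\nu$
$$\int\log x\,d\rho_\mu=\langle\log(x+y)\rangle+\theta g^2.$$

**Lemma 3.** Let $S_k$ be symmetric, with Haar distributed eigenvectors and nonrandom eigenvalues in a fixed interval $[a,b]\subset(0,\infty)$. Suppose its eigenvalue distribution converges to $\nu$. Fix $\delta>0$ and let $M_k=S_k+(\theta g(\nu)+\delta)I$. Then $D(M_k)\to0$ in probability, and with probability tending to one all eigenvalues of $L(M_k)-B$ are at least $\delta$.

We also use the large deviation principle of Ben Arous and Guionnet (1997). The eigenvalue distribution of $X$ obeys it with speed $k^2$ and nonnegative rate function
$$I_0(\mu)=\frac12\int x^2d\mu-\frac12\Sigma(\mu)-\frac38-\frac14\log2. \tag{9}$$
The unordered eigenvalues have density
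$$\exp\Big\{k^2\Big(\frac38+\frac14\log2\Big)+o(k^2)\Big\}\prod_{r<s}|x_r-x_s|\,\exp\Big(-\frac k2\sum x_r^2\Big), \tag{10}$$
where the first factor is the normalizing constant (Anderson, Guionnet, & Zeitouni, 2010, Section 2.6).

*Proof of Theorem 1(b).* We begin with the upper bound, in the more general form
$$\limsup k^{-2}\log\{C_kEw_{\mathcal L}(X+Y)\}\le\sup\{\Phi_\theta(\nu):\nu\text{ feasible with level in }\mathcal L\}. \tag{11}$$

The function $\det_+$ is log-concave and $L$ is linear. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $w_{\mathcal L}$ is log-concave. Permuting the factors acts on the coordinates of $K$ by a signed permutation, which preserves the distribution of $B$. Thus $w_{\mathcal L}(PMP')=w_{\mathcal L}(M)$ for every permutation matrix $P$.

It follows that the expectation of $w_{\mathcal L}(X+Y)$ over $X$ is a symmetric log-concave function of the diagonal entries of $Y$. It cannot decrease when these are replaced by their mean $\bar y$. Hence
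$$Ew_{\mathcal L}(X+Y)\le\int w_{\mathcal L}\,dP_0,$$
where $P_0$ is the distribution of $X+\bar yI$. Its density relative to the distribution of $X$ is
$$(1+\theta)^{-1/2}\exp\Big\{\frac{\theta(\operatorname{tr}M)^2}{2(1+\theta)}\Big\}. \tag{12}$$

Next we show that only balanced matrices matter. Let $P_1$ be the probability measure proportional to $w_{\mathcal L}\,dP_0$. The Gaussian measure $P_0$ has variance at most $(1+\theta)/k$ in every unit direction, and $w_{\mathcal L}$ is log-concave. By the inequality of Brascamp and Lieb (1976), a real function with Lipschitz constant one has variance at most $(1+\theta)/k$ under $P_1$.

For $\operatorname{Im}\omega>1$, each $\Gamma_{ii}(\omega)$ has Lipschitz constant at most 2 as a function of $M$. By permutation invariance, all $n$ of these entries have the same mean under $P_1$. Therefore $\int D\,dP_1=O(1/k)$. For large $k$, restricting $\int w_{\mathcal L}\,dP_0$ to the set where $D\le k^{-1/2}$ loses at most a factor of two.

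Since $\det_+H\le e^{\operatorname{tr}H}$, we have $w(M)\le\exp(k^{3/2}\|M\|+2\theta k)$. Also $P_0(\|M\|>t\sqrt k)\le\exp(-k^2t^2/C)$ for $t\ge C$, with $C$ independent of $k$. The contribution from $\|M\|>R\sqrt k$ therefore has an exponential rate that tends to $-\infty$ as $R\to\infty$.

The remaining matrices have eigenvalue distributions with second moment at most $R^2$. Such distributions form a weakly compact set on which the mean is continuous. Fix $\epsilon>0$ and $\mu$ in this set. There is a neighborhood of $\mu$ such that, for large $k$, each remaining matrix with eigenvalue distribution in the neighborhood satisfies
$$n^{-1}\log w(M)\le\max\Big\{\int\log x\,d\rho_\mu,\,-1/\epsilon\Big\}+\epsilon.$$
Otherwise some balanced subsequence would violate Lemma 1.

Shrink these neighborhoods as needed, bound their probabilities using (9) and (12), and take a finite subcover. Then let $\epsilon\to0$ and $R\to\infty$. Since $n/k^2\to1/2$, the left side of (11) is at most the supremum of
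$$\frac34+\frac{\Sigma(\mu)}2-\frac{\operatorname{var}\mu}2+\frac12\int\log x\,d\rho_\mu-\frac{\ell^2}{2(1+\theta)}$$
over $\mu$ with finite variance and mean $\ell\in\mathcal L$. Lemma 2 and (4) now give (11).

For the lower bound it is enough to consider feasible $\nu$ with a bounded density supported in some $[a,b]\subset(0,\infty)$. To see this, take any feasible $\nu$ with $\Phi_\theta(\nu)>-\infty$ and convolve it with the uniform distribution on $[\tau,2\tau]$. This strictly decreases $J$ and increases $\langle\log(x+y)\rangle$. It does not decrease $\Sigma$, which is concave and translation invariant. The other terms in (4) converge as $\tau\to0$. For fixed $\tau$, condition on $[\tau,b]$. As $b\to\infty$, $J$ and all terms in (4) converge by dominated convergence.

Fix such a $\nu$, let $\mu$ be its translate by $\theta g$, and put $\beta=\theta\ell/(1+\theta)$. Adding a nonnegative definite matrix to $M$ cannot decrease $w(M)$. Restricting to the event that all diagonal entries of $Y$ exceed $\beta+\delta$ gives
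$$Ew(X+Y)\ge\exp\Big\{-\frac{k^2(\beta+\delta)^2}{2\theta}+o(k^2)\Big\}\,Ew\big(X+(\beta+\delta)I\big). \tag{13}$$

Let $S=X+(\beta-\theta g)I$. Consider the event that its eigenvalues lie in $[a,b]$ and their distribution is within Lévy distance $k^{-1/4}$ of $\nu$. Using (10), bound the probability of this event below by an expectation over $k$ independent draws from $\nu$. The joint density of the draws is at most $e^{O(k)}$. The laws of large numbers for means and for averages over pairs then show that the probability is at least
$$\exp\Big\{k^2\Big[\frac38+\frac14\log2+\frac{\Sigma(\nu)}2-\frac{v+(\ell-\beta)^2}2\Big]+o(k^2)\Big\}. \tag{14}$$

Condition on any sequence of eigenvalues in these events. The eigenvectors of $S$ remain Haar distributed. Let $H=L(X+(\beta+\delta)I)-B$. By Lemma 3, its eigenvalues are at least $\delta$ with probability tending to one. By Lemmas 1 and 3, their distribution converges in probability to $\rho_\mu$ translated by $2\delta$. Since $\delta$ is arbitrary, $\rho_\mu$ is supported on $[0,\infty)$.

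The logarithm is continuous and bounded below on $[\delta,\infty)$. Hence, uniformly over these eigenvalues, the conditional expectation of $\det_+H$ is at least
$$\exp\Big\{n\int\log x\,d\rho_\mu+o(n)\Big\}.$$
Lemma 2 evaluates the integral. Combine this with (7), (13), and (14), and let $\delta\to0$. Because $(\ell-\beta)^2+\beta^2/\theta=\ell^2/(1+\theta)$, formula (4) gives
$$\liminf k^{-2}\log EN_k\ge\Phi_\theta(\nu).\qquad\square$$

## 5. Comparing Rotation Criteria

Theorem 1 reduces the comparison of criteria to the study of $c(\theta)$. Let
$$\bar c(\theta)=\frac14\log\theta+\frac1{1+\theta}-\frac38,\qquad\text{so that}\qquad \bar c\,'(\theta)=\frac{(\theta-1)^2}{4\theta(1+\theta)^2}.$$

**Theorem 2.** We have $.07<c(3)<.15$, and for all $\theta\ge3$
$$c(3)+\bar c(\theta)-\bar c(3)\le c(\theta)\le\bar c(\theta). \tag{15}$$
Thus all orthomax criteria have growth rate $c(3)$. An admissible component criterion has a strictly larger rate unless $h$ is a polynomial of degree four.

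*Proof.* For feasible $\nu$, Jensen's inequality gives $m\ge1/(2g)$ and $g^2\le J\le1/(2\theta)$. Hence
$$m-g\ge\frac{\theta-1}{\sqrt{2\theta}},\qquad \ell\ge\frac1{2g}+\theta g\ge\sqrt{2\theta}. \tag{16}$$

Let $\nu$ be feasible for $\theta=3$ with $\Phi_3(\nu)$ finite, and let $\nu_\tau$ be its translate by $\tau\ge0$. Along these translates $dm/d\tau=1$, $dg/d\tau=-2J$, and $J$ decreases continuously to zero. Differentiating (3) gives
$$\frac{\partial\Phi_\theta(\nu_\tau)}{\partial\tau}=\frac{(m-g)(2\theta J-1)}{1+\theta},\qquad
\frac{\partial\Phi_\theta(\nu_\tau)}{\partial\theta}=\frac{(m-g)^2}{2(1+\theta)^2}.$$
Now increase $\theta$ from 3, always using the smallest $\tau$ that keeps $\nu_\tau$ feasible. Whenever $\tau$ is changing, $2\theta J=1$ and the first partial derivative vanishes. By (16) the second is at least $\bar c\,'(\theta)$. Integrating and taking the supremum over $\nu$ proves the first inequality in (15).

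For the second inequality, let $\nu$ be feasible for $\theta$. By (16) there is a unique $q\ge\theta$ with
$$\ell=(q+\theta)/\sqrt{2q}.$$
Put $g_0=1/\sqrt{2q}$, so that $\ell=1/(2g_0)+\theta g_0$. The function $1/(2x)+\theta x$ decreases on $(0,1/\sqrt{2\theta}]$, so (16) implies $g\ge g_0$.

The function
$$\tau\mapsto\frac12\langle\log(x+y+2\tau)\rangle+\frac{(\theta g-\tau)^2}{2\theta}$$
has derivative at least $\tau/\theta-2\tau J\ge0$ for $\tau\ge0$. At $\tau=0$ it equals the middle term of (4). At $\tau=\theta(g-g_0)$ we have $\langle x+y+2\tau\rangle=1/g_0$, so Jensen's inequality bounds it by $\frac14\log(2q)+\theta/(4q)$. The first term of (4) is at most $\frac38-\frac14\log2$, because $I_0$ is nonnegative at the centered version of $\nu$. Therefore
$$\Phi_\theta(\nu)\le U_\theta(q)=\frac38+\frac14\log q+\frac\theta{4q}-\frac{(q+\theta)^2}{4q(1+\theta)}. \tag{17}$$
Since
$$U_\theta'(q)=-\frac{(q-\theta)(q-1)}{4q^2(1+\theta)}\le0$$
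and $U_\theta(\theta)=\bar c(\theta)$, the second inequality follows.

In particular $c(3)\le\frac14\log3-\frac18<.15$. Section 8.6 exhibits a feasible $\nu$ with $\Phi_3(\nu)>.07$. The last assertion follows from (5) and (15). $\square$

Table 1 gives some examples. For all large $k$, and $p$ sufficiently large given $k$, the expected number of cubimax local maxima exceeds that of varimax by a factor of at least $\exp(.004k^2)$.

TABLE 1. The constant $\theta$ and the lower bound from (15) on the excess growth rate.

| Criterion | $\theta$ | Lower bound on $c(\theta)-c(3)$ |
|---|---|---|
| Orthomax | $3$ | $0$ |
| Cubimax | $4(\pi-2)/(3\pi-8)$ | $.004$ |
| Sixth power | $10/3$ | $.007$ |
| Eighth power | $791/197$ | $.022$ |

The theorems also determine the order of the worst case. For all large $k$, some loading matrix with $k$ columns has more than $\exp(.07k^2)$ nondegenerate varimax local maxima. By Section 8.1, none has more than $8^{k^2/2}$.

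## 6. The Values of Orthomax Local Maxima

The next result bounds what can be lost by stopping at the wrong local maximum. Unlike Theorem 1(b), it describes typical loading matrices.

**Theorem 3.** For an orthomax criterion, consider the event that every local maximum $T$ of $f$ satisfies
$$1.499<\frac{f(T)-f(I)}{p^{1/2}k^{3/2}}<1.748.$$
Its probability tends to one as first $p\to\infty$ and then $k\to\infty$. On this event, every local maximum improves on the unrotated loadings by more than six sevenths of the improvement at the global maximum.

*Proof.* Take $\theta=3$. By (16), no feasible $\nu$ has level at most $2.448<\sqrt6$. If the level is at least $2.853$, then $q>9.3$, and (17) gives
$$\Phi_3(\nu)\le U_3(9.3)=\frac14\log9.3-\frac{9.3}{16}+\frac3{16(9.3)}<-.003.$$
Apply (11) to these two half-lines. The expected number of local maxima of $F$ with $4F(T)/k^{3/2}$ outside $(2.448,\,2.853)$ tends to zero.

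Thus, with probability tending to one, $\sqrt6F(T)/k^{3/2}$ lies in $(1.49905,\,1.7472)$ at every local maximum. Also $F(I)/k^{3/2}\to0$ in probability, because $F(I)$ has variance $O(k)$. Equation (6) and the convergence of stationary points in Section 8.1 transfer these statements to $f$. Finally, $1.499/1.748>6/7$. $\square$

## 7. Discussion

Quartic criteria are usually preferred for their algebraic convenience. Theorem 2 gives another reason. On Gaussian loadings with many variables, they minimize the growth rate of the expected number of local maxima among the criteria considered here.

Formula (3) can be read in terms of Jennrich's (2001) algorithm. At a stationary point the gradient has the form $G=TS$ with $S$ symmetric. When $S+\alpha I$ is positive definite, its eigenvalues are the singular values of $G+\alpha T$, and $T$ is a fixed point of the algorithm. After centering and scaling, our matrix $M$ plays the part of $S$. Then $\nu$ is the distribution of these singular values for the negative shift $\alpha=-\theta g$.

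For a single unit vector, the corresponding rate per dimension is $\frac12\log\theta-(\theta-1)/(\theta+1)$ (Auffinger & Ben Arous, 2013), which also increases with $\theta$. Our upper bound $\bar c$ is half of this plus $1/8$. Treating $\mathcal M$ as a sphere of the same dimension would give a coefficient of about $.025$ for orthomax, well below the true one.

The results have three limitations. Theorem 1(b) concerns the mean. It bounds the typical count from above, but we have not proved a matching typical lower bound of the kind Subag (2017) obtained on the sphere. We let $p$ grow before $k$, so the theorems make no numerical prediction for 100 by 10 matrices. Finally, we have not treated row normalization or nonsmooth losses such as the absolute value.

## 8. Appendix

### 8.1. The Gaussian Limit

The function $F_p$ is a normalized sum of independent, identically distributed, centered functions on $\mathcal M$, one for each row of $A$. Each summand and its derivatives of the first two orders are Lipschitz in $T$, with a constant bounded by a polynomial in the length of the row. On a compact manifold, a square integrable Lipschitz constant and finite variance suffice for the central limit theorem in the uniform norm (Jain & Marcus, 1975). Applying this jointly to the function and its derivatives gives $F_p\to F$ in distribution in $C^2(\mathcal M)$.

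For orthomax, write the $r$th column sum of squares of $AT$ as $p+d_r(T)$. Since $\sum d_r$ does not depend on $T$, the second term of (1) is a constant minus $\gamma\sum d_r^2/(4p)$. The latter is bounded in probability in $C^2$, because $A'A-pI$ is of order $\sqrt p$. It vanishes after division by $\sqrt p$.

The distribution of $F$ is invariant under left multiplication of $T$ by an orthogonal matrix. Its gradient has a nonsingular covariance matrix, computed below. Hence all stationary points of $F$ are almost surely nondegenerate (Armentano, Azaïs, & León, 2023, Proposition 2.1). By compactness and the implicit function theorem, a small $C^2$ perturbation of such a function preserves the number and types of its stationary points and moves them only slightly. This gives $N_{p,k}\to N_k$ in distribution, and Fatou's lemma gives the inequality in Theorem 1(a).

For orthomax, a nondegenerate stationary point is a nonsingular solution of $k^2$ polynomial equations. There are $k(k+1)/2$ quadratic equations $T'T=I$, and $n$ quartic equations stating that $T'G$ is symmetric, where $G=df/dT$. By Bézout's theorem,
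$$N_{p,k}\le2^{k(k+1)/2}4^n\le8^{k^2/2}.$$
The means therefore converge.

### 8.2. Derivation of Equation (7)

Let $z=(z_1,\dots,z_k)$ be a row of $A$. To second order in $K$,
$$\sum_r\psi\big((ze^K)_r\big)\simeq\sum_r\psi(z_r)+\operatorname{tr}(W'K)+\frac12\operatorname{tr}(W'K^2)+\frac12\sum_r\sum_{s,t\ne r}V^r_{st}K_{sr}K_{tr},$$
where
$$W_{sr}=z_s\psi'(z_r)-\delta_{rs}\psi''(z_r),\qquad V^r_{st}=\psi''(z_r)(z_sz_t-\delta_{st}).$$
The two Kronecker delta terms cancel because $(K^2)_{rr}=-\sum_sK_{sr}^2$. The function $F$ has the same expansion with jointly Gaussian coefficients having the same covariances. We keep the same names for them.

Each displayed coefficient is a product of centered functions of distinct coordinates of $z$. Two of them are therefore uncorrelated unless they involve the same set of coordinates. Within such a set, parity and the identity $Ez\psi'(z)=E\psi''(z)=0$ leave only one possible correlation between distinct coefficients, that between $V^r_{ss}$ and $V^s_{rr}$. These two enter the expansion only through their sum. For distinct $r,s,t$, Gaussian integration by parts gives
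$$\operatorname{var}W_{sr}=1,\quad \operatorname{var}W_{rr}=1+\theta,\quad \operatorname{var}V^r_{st}=\theta,\quad \operatorname{var}(V^r_{ss}+V^s_{rr})\le8\theta.$$

The gradient of $F$ at $I$ has independent coordinates $W_{rs}-W_{sr}$ of variance two. It is independent of $V$ and of the symmetric part of $W$, which is distributed as $\sqrt k(X+Y)$. Let $\sqrt kB$ be the matrix of the quadratic form $\sum V^r_{st}K_{sr}K_{tr}$. Then $B$ is as described in Section 3, and the negative Hessian is distributed as $\sqrt k\{L(X+Y)-B\}$.

The Kac–Rice formula (Armentano et al., 2023, Theorem 2.2 and Section 7) expresses $EN_k$ as an integral over $\mathcal M$. The integrand is the density of the gradient at zero times the conditional mean of $\det_+$ of the negative Hessian. By invariance it is constant, so (7) holds with
$$C_k=\Big(\frac k{4\pi}\Big)^{n/2}\prod_{j=1}^k\frac{2\pi^{j/2}}{\Gamma(j/2)}.$$
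Here $\Gamma$ is the gamma function and the product is the volume of $\mathcal M$. By Stirling's formula its logarithm is $\frac14k^2\{\log(2\pi e/k)+\frac12\}+o(k^2)$, which gives the limit in (7).

In the quartic case $z\psi'(z)-\psi''(z)=4\psi(z)$, so $\operatorname{tr}W=4F(I)$. Inserting an indicator in the Kac–Rice formula gives the assertion about $w_{\mathcal L}$. As a check, for $k=2$ the quartic formula gives $EN_2=8$, the number of signed permutation matrices.

### 8.3. Proof of Lemma 1

Write $L=L(M_k)$, $H=L-B$, and $\|\cdot\|_n=n^{-1/2}\|\cdot\|$. Fix $\zeta$ with $\eta=\operatorname{Im}\zeta>\sqrt{2\theta}$, and let $R=(H-\zeta I)^{-1}$. For an $n$ by $n$ matrix $Z$, let $\mathcal D(Z)$ be diagonal with $i$th entry $(\theta/k)\sum Z_{jj}$. The sum is over the $2(k-2)$ pairs $j$ that share exactly one factor with the pair $i$. Then $\|\mathcal D(Z)\|_n\le2\theta\|Z\|_n$.

Gaussian integration by parts gives
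$$E(BR)=E\{\mathcal D(R)R\}+E\{(\Omega\cdot R)R\},$$
where $\Omega$ holds the variances of the entries of $B$ and the dot denotes the element-wise product. The operator norm of $R$ is at most $1/\eta$, so the last term is $O(1/k)$ in $\|\cdot\|_n$. The Gaussian Poincaré inequality gives $\operatorname{var}R_{jj}=O(1/k)$ uniformly in $j$. Hence, with errors measured in $\|\cdot\|_n$,
$$\{L-\zeta I-\mathcal D(ER)\}ER=I+o(1).$$

Let $\Gamma=\Gamma(\omega)$, with $\omega$ as in (8), and note that $\operatorname{Im}\omega\ge\eta$. The eigenvalue distribution of $L$ tends to $\mu*\mu$, so $n^{-1}\operatorname{tr}\Gamma\to\sigma(\zeta)$. The integrands defining $D(M_k)$ are equicontinuous in $\omega$, so $D(M_k)\to0$ makes them tend to zero pointwise. Therefore $\mathcal D(\Gamma)=2\theta\sigma(\zeta)I+o(1)$, and
$$ER-\Gamma=\Gamma\,\mathcal D(ER-\Gamma)\,ER+o(1).$$
Since $2\theta/\eta^2<1$, this forces $\|ER-\Gamma\|_n\to0$. Convergence of the transforms on this open set of $\zeta$ implies that the expected eigenvalue distribution of $H$ converges to $\rho_\mu$.

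Let $\phi$ be Lipschitz. Because $E\|H\|_n^2$ is bounded, $n^{-1}E\operatorname{tr}\phi(H)\to\int\phi\,d\rho_\mu$. As a function of the standard normal variables defining $B$, $\operatorname{tr}\phi(H)$ has Lipschitz constant $O(\sqrt{n/k})$. Gaussian concentration gives the asserted convergence in probability, and also
$$\log E\exp\{\operatorname{tr}\phi(H)\}\le E\operatorname{tr}\phi(H)+O(k).$$
Take $\phi(x)=\log\max(x,\delta)+\min(x,0)/\delta$, for which $\det_+H\le\exp\operatorname{tr}\phi(H)$. Letting $\delta\downarrow0$ and using monotone convergence completes the proof. $\square$

### 8.4. Proof of Lemma 2

The argument uses standard properties of (8); compare Biane (1997). Taking imaginary parts there gives
$$2\theta\int|x-\omega|^{-2}\,d(\mu*\mu)(x)<1,$$
and hence $|\sigma|\le1/\sqrt{2\theta}$. Since $\rho_\mu$ is supported on $[0,\infty)$, both $\sigma$ and $\omega$ extend analytically to $\zeta<0$. There $\omega$ increases from $-\infty$ to the finite limit $u=2\theta\sigma(0-)$.

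By Fatou's lemma, $2\theta\int(x-y)^{-2}d(\mu*\mu)(x)\le1$ for every $y<u$. Integrating over $y$ in bounded intervals shows that $\mu*\mu$ has no mass below $u$. Thus (8) also holds for $\zeta<0$. Let $\nu$ be the translate of $\mu$ by $-u/2$, which is supported on $[0,\infty)$. Letting $\zeta\uparrow0$ and using monotone convergence gives $2\theta J\le1$ and $u=2\theta g$. In particular $\nu$ has no atom at zero and is feasible.

For $\zeta<0$,
$$\int\log(x-\zeta)\,d\rho_\mu=\int\log(x-\omega)\,d(\mu*\mu)+\theta\sigma(\zeta)^2.$$
Indeed, both sides have derivative $-\sigma(\zeta)$, and both equal $\log|\zeta|+o(1)$ as $\zeta\to-\infty$. Letting $\zeta\uparrow0$ gives the stated formula.

For uniqueness, suppose a feasible $\nu$ and its translate $\nu_\tau$, with $\tau>0$, produce the same $\mu$. Then
$$\tau=\theta\{g(\nu)-g(\nu_\tau)\}<2\theta\tau J(\nu)\le\tau,$$
which is impossible. $\square$

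### 8.5. Proof of Lemma 3

We may take the eigenvector matrix of $S_k$ to be Haar distributed on the orthogonal matrices of determinant one. Let $Z=L(S_k)^{-1}$. The diagonal entries of $Z$ are Lipschitz functions of the eigenvector matrix, with a constant independent of $k$. By invariance they have a common mean, which is $n^{-1}\operatorname{tr}Z$ and tends to $g$.

A real Lipschitz function on this group differs from its mean by more than $\epsilon$ with probability at most $C\exp(-k\epsilon^2/C)$, where $C$ depends only on the Lipschitz constant (Anderson et al., 2010, Section 4.4). Hence $\max_i|Z_{ii}-g|\to0$ in probability. The same argument applies to the $\Gamma_{ii}(\omega)$, with constants uniform in $\operatorname{Im}\omega>1$, and gives $ED(M_k)=O(1/k)$.

Now condition on $S_k$. We have $E(BZB)=\mathcal D(Z)+\Omega\cdot Z$. Each row of $\Omega$ has at most $2k$ nonzero entries, all $O(1/k)$, and the rows of $Z$ have bounded length. Thus $\Omega\cdot Z$ has absolute row sums $O(k^{-1/2})$, and
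$$\lambda_{\max}\{E(BZB)\}\le2\theta g+o(1)$$
with probability tending to one.

We use the following consequence of Bandeira, Boedihardjo, and van Handel (2023, Theorem 2.1) and Lehner's formula (their Lemma 2.4, applied after adding a large multiple of the identity). Let $B$ be a centered symmetric Gaussian matrix of order $n$. Let $\kappa_1$ and $\kappa_2$ be the operator norms of $EB^2$ and of the covariance matrix of the entries of $B$. For any fixed symmetric $A_0$ and positive definite $Z$, with probability at least $1-1/n$,
$$\lambda_{\max}(A_0+B)\le\lambda_{\max}\{A_0+Z^{-1}+E(BZB)\}+C(\kappa_1\kappa_2)^{1/4}(\log n)^{3/4},$$
where $C$ is universal.

In our case $\kappa_1=O(1)$ and $\kappa_2=O(1/k)$. Taking $A_0=-L(S_k)$ gives $\lambda_{\max}\{B-L(S_k)\}\le2\theta g+o(1)$. Since $L(M_k)=L(S_k)+(2\theta g+2\delta)I$, the lemma follows. $\square$

### 8.6. Showing $c(3)>.07$

Let $d^2=8.28$, and let $\nu$ be the semicircle law with mean $d/2$ and variance $v=d^2/25$. Its support is $[d/10,\,9d/10]$, and $\Sigma(\nu)=\frac12\log v-\frac14$.

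The odd moments of $(x+y-d)/d$ vanish. Its moment of order $2j$ is $u_j=\mathrm{Cat}_j\mathrm{Cat}_{j+1}/25^j$, where $\mathrm{Cat}_j$ is the $j$th Catalan number. For $j=0,\dots,6$ the numerators are $1$, $2$, $10$, $70$, $588$, $5544$, and $56628$. Successive terms $(2j+1)u_j$ have ratio
$$\frac{4(2j+3)^2}{25(j+2)(j+3)}<\frac{16}{25},$$
so $\sum_{j\ge6}(2j+1)u_j<.00838$. Expanding in powers of $(x+y-d)/d$ gives
$$d^2J=\sum(2j+1)u_j<1.38,\qquad dg=\sum u_j<1.1033,$$
$$\log d-\langle\log(x+y)\rangle=\sum_{j\ge1}\frac{u_j}{2j}<.0451.$$
The first bound shows that $6J<1$, so $\nu$ is feasible for $\theta=3$. Substituting in (3),
$$\Phi_3(\nu)>\frac38\cdot\frac{(4.14-1.1033)^2}{8.28}-\frac{2.07+.3312}2+\frac14\log(8.28\times.3312)-\frac{.0451}2+\frac58>.071.$$
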